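# On Symmetric Functions in Depth-2 Democratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A democratic network is a circuit of majority units, with weights in $\{-1,0,+1\}$, thresholds $\pm\frac12$, and at most one connection between two units. Mayoraz showed that *PARITY* and *AT-LEAST-k* have such networks of depth 2 and polynomial size, and that depth 3 suffices for every symmetric function. We prove that the third layer is necessary. More generally, we determine the depth-2 size of every symmetric function up to a polynomial, in the model where hidden units may be repeated. The size is governed by an explicit product, which measures how densely the function changes value relative to the distance from the levels $0$, $n/2$ and $n$.

In particular, *MOD-q* requires size $2^{\Theta(n)}$ for each fixed $q\ge3$, and for $3\le q\le n$ it has polynomial size if and only if $q=\Omega(n/\log n)$. For *MOD-4*, an exponential lower bound holds even with arbitrary real output weights and hidden thresholds as large as $(1-\gamma)n$, for any fixed $0<\gamma\le1$.

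## 1 Introduction

Let $\mathbb B=\{-1,+1\}$, and let $\operatorname{sgn}(y)$ be $+1$ for $y>0$ and $-1$ otherwise. A *majority function* on $\mathbb B^n$ has the form

$$g(x)=\operatorname{sgn}(w_0+w\cdot x),\qquad w\in\{-1,0,+1\}^n,\quad w_0=\pm\tfrac12. \tag{1}$$

In circuit complexity the restriction on $w_0$ is usually harmless, since any threshold can be supplied by constant inputs. Mayoraz [7], motivated by hardware with quantized parameters, studied *democratic networks*, in which neither constant inputs nor parallel connections are provided. The functions with democratic networks of depth $d$ and polynomial size form the class $MAJ_d$.

Symmetric functions are the natural test of this restriction. With free thresholds, each of them has a depth-2 circuit with $O(n)$ units and small weights [5]. Mayoraz proved that *AND*, *AT-LEAST-k* and *PARITY* belong to $MAJ_2$, but for a general symmetric function he obtained only membership in $MAJ_3$ [7, Corollary 3.5]. This leads to the question answered here:

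> Which symmetric functions can dispense with the third layer, and what do the others cost in depth 2?

The answer (proposition 2.1) is a pair of polynomially related lower and upper bounds, valid for every symmetric function. The lower bound holds for all depth-2 democratic networks. The upper bound may repeat hidden units, as the definition of $MAJ_2$ in [7] permits.

We know of no earlier superpolynomial lower bound for a symmetric function in this model. The known bounds for general small-weight threshold circuits, such as that of [5], necessarily concern non-symmetric functions. The closest results deal with a hidden layer of *parities*. Exponential bounds for modular counting in that model are due to Bruck [2] and to Krause and Pudlák [6]. If a symmetric function satisfies $f(j)\ne f(j+2)$ for $k$ values of $j$, the number of parities needed is at most $(n+2)^{O(k+1)}$ and at least $2^{\Omega(k/\operatorname{polylog}n)}$; see Ada, Fawzi and Kulkarni [1], and Chattopadhyay and Mande [4], who settled a conjecture of Zhang. We borrow from this work the idea of comparing levels two apart. Its lower bounds do not carry over to majority units, whose Fourier expansions can have exponentially many terms.

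Section 2 gives the definitions and the main statement. The lower bound is proved in section 3 and the upper bound in section 4. Section 5 contains the applications and the extension to larger thresholds, and the last section lists some open questions.

## 2 Democratic networks and symmetric functions

**Definition 2.1** A *depth-2 democratic network* consists of hidden units computing majority functions of the inputs, and an output unit computing a majority function of the hidden units and the inputs. Two hidden units may compute the same function. We write $s_2(f)$ for the smallest number of units in such a network computing $f$.

The majority functions include the constants and the literals, and they are closed under negation.

The *level* $|x|$ of a point $x$ is its number of components equal to $-1$. If $f$ is symmetric, $f(j)$ denotes its value on level $j$. Put $m=\lceil n/2\rceil$. The levels $0$, $m$ and $n$ are the *poles*, and

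$$\rho(t)=\min\{t,\ |t-m|,\ n-t\}$$

is the distance from a level $t$ to the nearest pole.

**Definition 2.2** A *break* of a symmetric function $f$ is a level $z\in\{1,\dots,n-1\}$ with $f(z-1)\neq f(z+1)$. Let $Z(t,r)$ be the set of breaks $z$ such that $z-t$ is odd and $|z-t|\le r$. Define

$$\Lambda_t(f)=\prod_{z\in Z(t,\rho(t)/2)}\frac{\rho(t)}{|z-t|},\qquad \Lambda(f)=\max_{0\le t\le n}\Lambda_t(f).$$

An empty product equals 1, and every factor is at least 2.

**Proposition 2.1** There is a constant $C$ such that every symmetric function $f$ of $n\ge2$ arguments satisfies

$$\Lambda(f)\le\big(n\,s_2(f)\big)^C\qquad\text{and}\qquad s_2(f)\le\big(n\,\Lambda(f)\big)^C.$$

Thus a family of symmetric functions is in $MAJ_2$ if and only if $\Lambda$ is polynomially bounded on it.

The two inequalities are propositions 3.1 and 4.1. Logarithms are in base 2, and the implied constants in sections 3 and 4 are absolute.

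## 3 A lower bound on the size

**Proposition 3.1** For every symmetric $f$ of $n\ge2$ arguments, $\Lambda(f)\le(n\,s_2(f))^{O(1)}$.

Following Minsky and Papert [8], we average over levels. The average of a majority function need not be a polynomial of low degree. The main step is to show that, on levels of one parity, its differences nevertheless obey estimates like those of an analytic function away from the poles. Write $\Delta G(j)=G(j+2)-G(j)$.

**Lemma 3.2** There is a constant $K$ with the following property. Let $G(k)$ be the average of a majority function $g$ over level $k$. If $d\ge1$ and the interval $[j,j+2d]\subset[0,n]$ is at distance at least $R>0$ from each of $0$, $n/2$ and $n$, then

$$|\Delta^dG(j)|\le2(n+1)^3\Big(\frac{Kd}{R}\Big)^d.$$

**Proof:** Replacing $g(x)$ by $g(-x)$ if necessary, assume $j+2d<n/2$. Replacing $g$ by $-g$ if necessary, assume that the weights in (1) satisfy $\sum_{i=1}^n w_i\ge0$.

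Let $W$ be a uniformly chosen component of $w$, with mean $\delta\ge0$ and variance $v$. If $v=0$, the weights are all 0 or all $+1$, and $G$ is constant below $n/2$. So assume $v>0$.

Put $\sigma=n-2j-2d$. Both $j$ and $\sigma$ are at least $R$. Also $\sigma>2d$, so $n<2j+2\sigma$ and one of $j,\sigma$ exceeds $n/4$. In either case,

$$\sigma^2j/n\ge R^2/4. \tag{2}$$

*A generating function.* For complex $\lambda$, let $\varphi_k(\lambda)$ be the average of $e^{\lambda w\cdot x}$ over level $k$. The same average results from fixing $x$ and permuting $w$ at random. A random permutation of $w$ is a sequence of $n$ independent copies of $W$, conditioned on containing each value $\omega\in\{-1,0,1\}$ the same number $a_\omega$ of times as $w$ does.

This composition is the most probable one, because $a!\,a^{a'-a}\le a'!$ for all integers $a\ge1$, $a'\ge0$. There are at most $(n+1)^2$ compositions, so its probability $p$ is at least $(n+1)^{-2}$.

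Given complex numbers $\zeta_{-1},\zeta_0,\zeta_1$ of modulus 1, set

$$\xi=\zeta_We^{\lambda W},\qquad\eta=\zeta_We^{-\lambda W},\qquad U=\mathbb E_W\,\xi,\qquad V=\mathbb E_W\,\eta.$$

Averaging over independent uniform $\zeta_\omega$ extracts the required composition:

$$\varphi_k(\lambda)=p^{-1}\,\mathbb E_\zeta\Big[U^{n-k}V^k\prod_\omega\zeta_\omega^{-a_\omega}\Big].$$

Since $n-j-2d=j+\sigma$, taking differences in $k$ gives

$$|\Delta^d\varphi_j(\lambda)|\le(n+1)^2\max_\zeta\ |U|^{j+\sigma}\,|V|^j\,|U^2-V^2|^d. \tag{3}$$

We bound this on the line $\operatorname{Re}\lambda=-\kappa$, where

$$\kappa=\min\Big\{1,\ \frac{\delta\sigma}{16vn}\Big\}.$$

Fix such a $\lambda$ and fix $\zeta$. For a complex random variable $Y$ with an independent copy $Y'$, write $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2=\frac12\mathbb E|Y-Y'|^2$. Put

$$\varepsilon=\operatorname{Var}\xi+\operatorname{Var}\eta,\qquad H=\kappa\delta\sigma+j\varepsilon.$$

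*The first two factors of (3).* The inequality $e^y\le1+y+4y^2$ holds for $|y|\le4$. Applied to $y=\mp2\kappa(W-\delta)$, it gives

$$\mathbb E|\xi|^2\le e^{-2\kappa\delta+16\kappa^2v},\qquad\mathbb E|\eta|^2\le e^{2\kappa\delta+16\kappa^2v}.$$

As $\mathbb E|\xi|^2\le e^2<8$, we have

$$|U|^2=\mathbb E|\xi|^2-\operatorname{Var}\xi\le e^{-(\operatorname{Var}\xi)/8}\,\mathbb E|\xi|^2,$$

and likewise for $V$ and $\eta$. Using $2j+\sigma\le n$ and $8\kappa^2vn\le\kappa\delta\sigma/2$, we obtain

$$|U|^{j+\sigma}|V|^j\le\exp\big(-\kappa\delta\sigma+8\kappa^2vn-j\varepsilon/16\big)\le e^{-H/16}. \tag{4}$$

*The last factor of (3).* The moduli of $\xi$ and $\eta$ lie in $[e^{-1},e]$, so any two outcomes satisfy

$$|\xi/\eta-\xi'/\eta'|\le e^3\big(|\xi-\xi'|+|\eta-\eta'|\big).$$

Hence $\xi/\eta=e^{2\lambda W}$ has variance $O(\varepsilon)$, and so does $\eta/\xi=e^{-2\lambda W}$. The Cauchy–Schwarz inequality for covariances yields

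$$U=V\,\mathbb Ee^{2\lambda W}+O(\varepsilon),\qquad V=U\,\mathbb Ee^{-2\lambda W}+O(\varepsilon).$$

Multiply the first equation by $U$ and the second by $V$, and subtract. Because $W\in\{-1,0,1\}$, we have $e^{2\lambda W}-e^{-2\lambda W}=2W\sinh2\lambda$, and therefore

$$U^2-V^2=2UV\delta\sinh2\lambda+O(\varepsilon).$$

Taking the variance of $2W\sinh 2\lambda$ also shows that $v|\sinh2\lambda|^2=O(\varepsilon)$. Since $U$, $V$ and $\sinh2\lambda$ are bounded,

$$|U^2-V^2|=O\big(\varepsilon+\delta\min\{1,\sqrt{\varepsilon/v}\}\big).$$

Now $\varepsilon\le H/j\le H/R$. If $\kappa=1$, then $\delta\le H/\sigma\le H/R$. If $\kappa<1$, the arithmetic-geometric mean inequality and (2) give

$$H=\frac{\delta^2\sigma^2}{16vn}+j\varepsilon\ \ge\ \frac\delta2\sqrt{\frac\varepsilon v}\sqrt{\frac{\sigma^2j}n}\ \ge\ \frac R4\,\delta\sqrt{\frac\varepsilon v}.$$

In both cases $|U^2-V^2|=O(H/R)$. Together with (3), (4) and $H^de^{-H/16}\le(16d)^d$, this proves

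$$|\Delta^d\varphi_j(\lambda)|\le(n+1)^2(Kd/R)^d \tag{5}$$

for an absolute constant $K$, on the whole line $\operatorname{Re}\lambda=-\kappa$.

*Inversion.* For an integer $y$, the probability that $w\cdot x=y$ on level $k$ is

$$\frac1{2\pi}\int_0^{2\pi}\varphi_k(-\kappa+\mathrm i\theta)\,e^{(\kappa-\mathrm i\theta)y}\,d\theta.$$

If $y\le0$, then $e^{\kappa y}\le1$, so the $d$-th difference of this probability also obeys the bound (5). Finally, $G(k)=1-2\Pr[w\cdot x<-w_0]$. As $w_0=\pm\frac12$, this event involves at most $n+1$ values of $y$, all of them non-positive. △

We also need divided differences. For a finite set $X$ of nodes, let

$$F[X]=\sum_{y\in X}\frac{F(y)}{\prod_{y'\in X\setminus\{y\}}(y-y')}.$$

The following mean value property is classical and goes back to Popoviciu.

**Lemma 3.3** Let $X$ consist of $d+1\ge2$ integers of the same parity, with extremes $a<b$. Then $F[X]$ is a convex combination of the numbers $\Delta^dF(j)/(2^dd!)$ with $j\equiv a\pmod 2$ and $[j,j+2d]\subset[a,b]$.

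**Proof:** If $b-a=2d$, then $F[X]=\Delta^dF(a)/(2^dd!)$. Otherwise choose $y\notin X$ of the same parity between $a$ and $b$, and put $X'=X\cup\{y\}$. Computing $F[X']$ in two ways by the usual recurrence gives

$$(b-a)F[X]=(b-y)F[X'\setminus\{a\}]+(y-a)F[X'\setminus\{b\}].$$

Both sets on the right span shorter intervals, so induction on $b-a$ applies. △

**Proof of proposition 3.1:** Take a network of size $s=s_2(f)$, and let $F(j)$ be the average over level $j$ of the argument of sgn in its output unit. That argument is $\pm\frac12$ plus a sum of at most $s+n$ majority functions. In particular $f(j)F(j)\ge\frac12$.

Put $T=4(s+n)(n+1)^3$ and $A=\max\{8,(2eK)^2\}$. Fix a level $t$ and write $\rho=\rho(t)$. We first show that

$$\prod_{z\in Z(t,\rho/A)}\frac\rho{|z-t|}\le T^2. \tag{6}$$

Let $d=|Z(t,\rho/A)|$. We may assume $d\ge1$, which forces $\rho\ge A$. For each $z$ in this set, let $z^*$ be the neighbour of $z$ on the side away from $t$. Let $X$ consist of $t$ and the $d$ points $z^*$.

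All these nodes have the parity of $t$. Between two consecutive nodes lies exactly one break of the other parity, so $F$ alternates in sign along $X$. All the terms of $F[X]$ therefore have the same sign. Keeping only the term of $t$, and using $|z^*-t|\le2|z-t|$, we get

$$|F[X]|\ge\frac1{2\cdot2^d\prod_z|z-t|}.$$

The nodes lie within $\rho/A+1\le\rho/4$ of $t$, so lemma 3.2 applies between them with $R=\rho/2$. By lemma 3.3,

$$|F[X]|\le\frac T2\cdot\frac{(2Kd/\rho)^d}{2^dd!}\le\frac T2\Big(\frac{eK}\rho\Big)^d.$$

Thus $\prod_z\frac{\rho}{2eK|z-t|}\le T$. Since $\rho/|z-t|\ge(2eK)^2$, each factor is at least $\sqrt{\rho/|z-t|}$, and (6) follows. Each factor in (6) is at least 8, so we also have

$$|Z(t,\rho(t)/A)|\le\log T\qquad\text{for every }t. \tag{7}$$

It remains to count the more distant breaks. If $\rho<4A$, then $\Lambda_t(f)$ is bounded by a constant. Otherwise cut $[t-\rho/2,t+\rho/2]$ into $\lceil4A\rceil$ intervals of length at most $\rho/(4A)$.

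Suppose that one of these intervals contains some $z\in Z(t,\rho/2)$, and let $t'$ be the neighbour of $z$ on the side of $t$. Then $t'$ has the parity of $t$, and $\rho(t')\ge\rho/2$. The whole interval lies within $\rho/(4A)+1\le\rho(t')/A$ of $t'$. By (7), it contains at most $\log T$ elements of $Z(t,\rho/2)$.

Every factor of $\Lambda_t(f)$ missing from (6) is less than $A$. Hence

$$\Lambda_t(f)\le T^2A^{\lceil4A\rceil\log T}=T^{O(1)}=(ns)^{O(1)}.\qquad\triangle$$

## 4 Representation of symmetric functions

**Proposition 4.1** For every symmetric $f$ of $n\ge2$ arguments, $s_2(f)\le(n\,\Lambda(f))^{O(1)}$.

Define the *cost* $\|F\|$ of a real function on $\mathbb B^n$ as the least value of $\sum|c_k|$ over all representations $F=\sum c_kg_k$ by majority functions. This is a norm on their linear span. We shall show that decaying exponentials of the distance to a pole have small cost, and then assemble $f$ from them.

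The building blocks are the equators that Mayoraz used for *PARITY* [7, Propositions 3.6 and 4.2]. Let $N=2m$. For $w,x\in\mathbb B^N$, let $E_w(x)$ be 1 if $w\cdot x=0$ and 0 otherwise. Put

$$S(x)=\sum_{i=1}^Nx_i=2(m-|x|),$$

and for $p\in\{0,1\}$ let $I_p$ be the indicator of $|x|\equiv p\pmod2$. When $n$ is odd, a function on $\mathbb B^N$ is regarded as a function on $\mathbb B^n$ by setting $x_N=+1$. This does not change levels, and the next lemma shows that no constant input is actually needed.

**Lemma 4.2** For every $w\in\mathbb B^N$, we have $\|E_w\|\le2$ and $\|SE_w\|\le2N$.

**Proof:** For $1\le l\le N$, let $h_l=\operatorname{sgn}(w\cdot x-w_lx_l)$. Its argument is odd. If the argument has no constant term, adding $\frac12$ does not change its sign. If it has the constant term $w_N$, the remaining sum is even, and $w_N$ can be replaced by $w_N/2$. So $h_l$ is a majority function on $\mathbb B^n$.

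If $w\cdot x\ne0$, then $|w\cdot x|\ge2$ and all the $h_l$ agree. If $w\cdot x=0$, then $h_l=-w_lx_l$, and these values sum to zero. Hence

$$w_lx_lE_w=\frac1N\sum_{k=1}^Nh_k-h_l.$$

This gives $\|x_lE_w\|\le2$, and summing over $l$ bounds $\|SE_w\|$. For odd $n$, the case $l=N$ bounds $\|E_w\|$. For even $n$, use $2E_w=\operatorname{sgn}(w\cdot x+\frac12)-\operatorname{sgn}(w\cdot x-\frac12)$. △

**Lemma 4.3** For $a\ge0$ and $p\in\{0,1\}$, there are coefficients $c_w\ge0$ with $\sum c_w\le N+1$ such that $e^{-a|S|}I_p=\sum_wc_wE_w$ on $\mathbb B^N$.

**Proof:** Let $Q_b=\sum_{|w|=b}E_w$, and let $\mathcal C$ be the cone of non-negative combinations of $Q_0,\dots,Q_N$. It is closed. Since $Q_b=Q_{N-b}$, it is generated by the $Q_b$ with $b\le m$.

We have $w\cdot x=0$ exactly when $w$ and $x$ differ in $m$ positions, and then $|w|\equiv|x|+m\pmod2$. Therefore

$$\binom NmI_p=\sum_{b\equiv p+m\ (\mathrm{mod}\ 2)}Q_b,$$

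so $I_p\in\mathcal C$.

The value $Q_b(x)$ counts the sets $B$ of $b$ positions on which $x$ sums to $S/2$. The sum on the complement of $B$ is then $S/2$ as well. Put $y=S^2/4$. Such a set $B$ contains $(b^2-y)/4$ pairs of positions with opposite values, and removing one of these pairs preserves its sum. Double counting gives, for $b\ge2$,

$$(b^2-y)Q_b=\big((N-b+2)^2-y\big)Q_{b-2}=N(N-2b+4)\,Q_{b-2}+\big((b-2)^2-y\big)Q_{b-2}.$$

For $b\in\{0,1\}$ there are no such pairs, so $(b^2-y)Q_b=0$. By induction, $(b^2-y)Q_b\in\mathcal C$ for all $b\le m$.

It follows that for $0\le\alpha\le1/m^2$ and $b\le m$,

$$(1-\alpha y)Q_b=(1-\alpha b^2)Q_b+\alpha(b^2-y)Q_b\in\mathcal C.$$

Thus multiplication by $1-\alpha y$ preserves $\mathcal C$. Taking powers and passing to the limit, so does multiplication by $e^{-\tau S^2}$ for every $\tau\ge0$. The classical identity

$$e^{-a|S|}=\int_0^\infty e^{-\tau S^2}\,\frac{a\,e^{-a^2/(4\tau)}}{2\sqrt{\pi\tau^3}}\,d\tau\qquad(a>0)$$

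now shows that $e^{-a|S|}I_p\in\mathcal C$.

To bound the coefficients, average over $\mathbb B^N$. The function is at most 1, while each $E_w$ has mean $2^{-N}\binom Nm\ge1/(N+1)$. △

Write $r^+=\max\{r,0\}$.

**Lemma 4.4** Let $D$ be one of the four functions $|x|$, $n-|x|$, $(m-|x|)^+$ and $(|x|-m)^+$. For $a\ge0$ and $p\in\{0,1\}$,

$$\|e^{-aD}I_p\|=O\big((1+a)n^2\big).$$

The indicator of each pole has cost $O(n)$.

**Proof:** Lemmas 4.2 and 4.3 give $\|e^{-b|S|}I_p\|=O(n)$ and $\|Se^{-b|S|}I_p\|=O(n^2)$, uniformly in $b\ge0$. The last two choices of $D$ are $(\pm S)^+/2$. For them it suffices to multiply the identity

$$e^{-a(\pm S)^+/2}=\frac12\Big(1+e^{-a|S|/2}\mp\int_0^{a/2}Se^{-b|S|}\,db\Big)$$

by $I_p$ and apply the triangle inequality.

The product of all the inputs is $I_0-I_1$, so it has cost $O(n)$. Applying this fact to a subset of the inputs shows that every multilinear monomial has cost $O(n)$. Now

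$$e^{-a|x|}I_p=\frac{1+(-1)^px_1\cdots x_n}2\ \prod_{i=1}^n\Big(\frac{1+e^{-a}}2+\frac{1-e^{-a}}2\,x_i\Big)$$

is a combination of monomials whose coefficients have absolute sum at most 1. The same holds for $e^{-a(n-|x|)}I_p$, and for the indicators $\prod_i\frac{1\pm x_i}2$ of the levels $0$ and $n$. The indicator of level $m$ is $E_{(1,\dots,1)}$. △

**Proof of proposition 4.1:** Write $\Lambda=\Lambda(f)$. For each level $t$ we construct a real symmetric function $F_t$ such that

$$f(t)F_t(t)=1,\qquad f(j)F_t(j)\ge-\frac1{2n}\ \text{ for all }j,\qquad\|F_t\|\le(n\Lambda)^{O(1)}. \tag{8}$$

If $t$ is a pole, take $f(t)$ times its indicator. Otherwise let $\rho=\rho(t)\ge1$, and choose a function $D$ of lemma 4.4 with $D(t)=\rho$. Put $u(j)=2^{-D(j)/\rho}\in(0,1]$, so that $u(t)=\frac12$. Call the levels with $|j-t|\le\rho/2$ the *window*.

- In the window, $u$ is strictly monotone and $|u(j)-\frac12|\ge|j-t|/(5\rho)$, because $2^{-3/2}\ln2>\frac15$.
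- Outside the window, $u>2^{-1/2}$ or $u<2^{-3/2}$, so $0\le4u(1-u)\le0.92$.

Let $L=\lceil9\log(2n\Lambda^5)\rceil$ and $p\equiv t\pmod2$, and define

$$P(u)=\prod_{z\in Z(t,\rho/2)}\frac{u-u(z)}{\frac12-u(z)},\qquad F_t=f(t)\,I_p\,P(u)\,\big(4u(1-u)\big)^L.$$

The degree of $P$ is at most $\log\Lambda$. Since $\rho/|z-t|\ge2$, the absolute sum of its coefficients is at most $\prod_z(10\rho/|z-t|)\le\Lambda^5$.

Clearly $F_t(t)=f(t)$, and $F_t$ vanishes on levels of the other parity. Let $j$ be a level of the window with the parity of $t$. The negative factors of $P(u(j))$ correspond to the breaks of the other parity between $t$ and $j$. So $P(u(j))$ has sign $f(t)f(j)$, and $f(j)F_t(j)\ge0$. Outside the window, $|F_t|\le\Lambda^5(0.92)^L\le1/(2n)$, because $(0.92)^9<\frac12$.

Finally, $F_t$ is a combination of the functions $u^kI_p$ with $k\le2L+\log\Lambda$, and its coefficients have absolute sum at most $\Lambda^58^L=(n\Lambda)^{O(1)}$. Each $u^k$ equals $e^{-aD}$ for some $0\le a\le k$. Lemma 4.4 therefore completes the proof of (8).

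The sum $F=\sum_tF_t$ satisfies $fF\ge\frac12$ everywhere, and its cost $\Gamma$ is $(n\Lambda)^{O(1)}$. We turn it into a network by sampling, as in Bruck and Smolensky [3]. By closure under negation, $F/\Gamma$ is the mean of a probability distribution on majority functions. Draw $r=\lceil8n\Gamma^2\rceil$ functions $g_1,\dots,g_r$ independently from it. For each $x$, Hoeffding's inequality gives

$$\Pr\Big[f(x)\sum_kg_k(x)\le0\Big]\le e^{-r/(8\Gamma^2)}<2^{-n}.$$

Some sample thus satisfies $f=\operatorname{sgn}(\frac12+\sum_kg_k)$ on all of $\mathbb B^n$. This is a democratic network of size $r+1$. △

## 5 Counting functions and larger thresholds

Let *MOD-q* take the value $+1$ exactly when $q$ divides $|x|$. We shall use the following estimate twice.

> **Remark 5.1** Suppose that some breaks lie on one side of $t$ and are spaced at least $q$ apart. Their distances from $t$ are at least $1,q,2q,\dots$. Their contribution to $\Lambda_t$ is therefore at most $n\max_k(\rho(t)/q)^k/k!\le n\,e^{\rho(t)/q}$.

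**Corollary 5.1** Uniformly for $3\le q\le n$,

$$\log\big(n\,s_2(\textit{MOD-q})\big)=\Theta(n/q+\log n).$$

In this range, *MOD-q* is in $MAJ_2$ if and only if $q=\Omega(n/\log n)$. For fixed $q\ge3$, its depth-2 size is $2^{\Theta(n)}$.

**Proof:** The breaks are the levels $z\in\{1,\dots,n-1\}$ with $z\equiv\pm1\pmod q$. Remark 5.1, applied to both residues on both sides of $t$, gives $\Lambda\le(ne^{n/q})^4$.

Conversely, take an even level $t$ within distance 1 of $n/4$, so that $\rho(t)\ge n/4-1$. Every $z\equiv1\pmod{2q}$ within $\rho(t)/2$ of $t$ contributes a factor of at least 2. Hence $\log\Lambda\ge n/(8q)-2$. Now apply proposition 2.1. △

The depth 3 in [7, Corollary 3.5] is thus optimal. The next statement shows how much a function of $MAJ_2$ can oscillate.

**Corollary 5.2** Every family of symmetric functions in $MAJ_2$ has $O(\log^2n)$ breaks, and some such family has $\Omega(\log^2n)$ breaks.

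**Proof:** For a family in $MAJ_2$, each set $Z(t,\rho(t)/2)$ has at most $\log\Lambda=O(\log n)$ elements. For $i\ge3$, the levels $z$ with $2^i\le\rho(z)<2^{i+1}$ form at most four intervals of length $O(2^i)$. Any $t$ within $2^i/4$ of such a level $z$ satisfies $|z-t|\le\rho(t)/2$. So $O(1)$ sets $Z(t,\rho(t)/2)$ cover the breaks in these intervals. Summing over $i$, and adding the $O(1)$ levels with $\rho(z)<8$, gives the upper bound.

For the example, let $k=\lfloor\log n\rfloor$. Any subset of $\{1,\dots,n-1\}$ is the set of breaks of some symmetric function. Take the levels $2^i\ell+1$ with $k\le\ell<2k$, $i\ge1$ and $2^{i+1}k\le n/4$. There are $\Theta(\log^2n)$ of them, and consecutive ones $z<z'$ satisfy $z'-z\ge z/(2k)$.

The breaks in $Z(t,\rho(t)/2)$ are all at least $\rho(t)/2$, so they are spaced at least $\rho(t)/(4k)$ apart. Remark 5.1 gives $\Lambda\le(ne^{4k})^2=n^{O(1)}$. △

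Mayoraz observed that the usual depth-2 constructions become available if $n$ constant inputs are added [7, section 4]. The last proposition shows that almost that many are needed for subexponential size, even if the output unit is unrestricted. Its proof is a random restriction argument in the manner of [6].

**Proposition 5.3** Let $0<\gamma\le1$ and $n\ge16/\gamma$. Suppose that *MOD-4* equals $\operatorname{sgn}F$, where

$$F(x)=c_0+\sum_{k=1}^sc_k\operatorname{sgn}(\theta_k+w^k\cdot x),$$

with real $c_k$, $w^k\in\{-1,0,+1\}^n$ and $|\theta_k|\le(1-\gamma)n$. Then $s\ge\exp\big(\gamma^2\lfloor\gamma n/16\rfloor/64\big)$.

**Proof:** Choose $r=\lfloor\gamma n/16\rfloor$ disjoint pairs of positions at random, one position at a time. For $y\in\{0,1\}^r$, let $x^y$ be $-1$ on the pairs with $y_i=1$ and $+1$ elsewhere. The value of *MOD-4* at $x^y$ is $(-1)^{\sum y_i}$.

Consider a hidden unit with weights $w$ and threshold $\theta$. On the points $x^y$, its argument differs from $\theta+\sum w_i$ by at most $4r\le\gamma n/4$. If $|\sum w_i|>(1-\frac34\gamma)n$, the unit is therefore constant on these points.

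Otherwise $w$ has at least $\gamma n/4$ zeros, or at least $\gamma n/4$ components of each sign. At most $2r\le\gamma n/8$ positions are ever drawn. So, whatever the earlier pairs are, each new pair has weights summing to zero with probability at least $(\gamma/8)^2$. When this happens, the unit does not depend on the corresponding $y_i$.

In both cases, the unit depends on all of $y_1,\dots,y_r$ with probability at most $e^{-\gamma^2r/64}$. If $s<e^{\gamma^2r/64}$, some choice of pairs makes every unit ignore at least one $y_i$. Then

$$\sum_y(-1)^{\sum y_i}F(x^y)=0.$$

But every term of this sum is non-negative, and the term $y=0$ is positive. This is a contradiction. △

## 6 Discussion

For symmetric functions, the effect of fixing the thresholds at $\pm\frac12$ has a simple description. On the levels of either parity, a depth-2 democratic network resolves detail at a scale proportional to the distance from $0$, $n/2$ and $n$. Each additional break within one such scale has a multiplicative price. The functions placed in $MAJ_2$ by [7] have at most two breaks, while proposition 2.1 identifies all the symmetric members of the class.

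Three questions remain. First, we have not optimized the constant $C$, and the exact exponential rate for *MOD-3* is not determined. Second, the construction of section 4 may repeat hidden units, and we do not know whether polynomially bounded $\Lambda$ always gives a polynomial size network that is non-degenerate in the sense of [7]. Third, the proof of proposition 3.1 uses the bound on the output weights. Proposition 5.3 removes this assumption for *MOD-4*, and it would be interesting to have a full characterization for arbitrary output weights.

## References

[1] A. ADA, O. FAWZI, AND R. KULKARNI, *On the spectral properties of symmetric functions*, arXiv:1704.03176, 2017.

[2] J. BRUCK, *Harmonic analysis of polynomial threshold functions*, SIAM J. Disc. Math., 3 (1990), pp. 168–177.

[3] J. BRUCK AND R. SMOLENSKY, *Polynomial threshold functions, $AC^0$ functions, and spectral norms*, SIAM J. Comput., 21 (1992), pp. 33–42.

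[4] A. CHATTOPADHYAY AND N. S. MANDE, *Dual polynomials and communication complexity of XOR functions*, arXiv:1704.02537, 2017.

[5] A. HAJNAL, W. MAASS, P. PUDLÁK, M. SZEGEDY, AND G. TURÁN, *Threshold circuits of bounded depth*, in Proceedings of the 28th IEEE FOCS Symposium, 1987, pp. 99–110.

[6] M. KRAUSE AND P. PUDLÁK, *On the computational power of depth-2 circuits with threshold and modulo gates*, Theoret. Comput. Sci., 174 (1997), pp. 137–156.

[7] E. MAYORAZ, *On the power of democratic networks*, RUTCOR Research Report 4-95, Rutgers University, 1995.

[8] M. MINSKY AND S. PAPERT, *Perceptrons*, MIT Press, Cambridge, MA, 1969.
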